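\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\AL}{\boldsymbol{\alpha}}
\newcommand{\BL}{\boldsymbol{\beta}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\tO}{\tilde O}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Kernel SVM Training Needs Parallel Time Nearly $\sqrt{\kappa}\log(1/\varepsilon)$,\\ Unless All Circuits Can Be Parallelized}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel solvers for kernel machines converge linearly, at a rate that degrades with the condition number $\kappa$ of the kernel matrix. For ridge regression, enough processors remove this dependence. We determine when the same is possible for support vector machines. We allow quasi-polynomially many processors and suppress factors polylogarithmic in the size and scale of the instance. Classical methods then reach dual error $\varepsilon$ in parallel time $\sqrt\kappa\log(1/\varepsilon)$. We prove that worst-case time $(\sqrt\kappa\log(1/\varepsilon))^{1-\delta}$ is achievable for some $\delta>0$ if and only if, for every $\eta>0$, Boolean circuits of depth $T$ can be evaluated in parallel time $T^{\eta}$. The latter would put all of $\mathsf P$ in space $n^\eta$ for every $\eta>0$. The lower bound applies to arbitrary algorithms that see the whole data set, and it holds at every polynomial trade-off between $\kappa$ and $\log(1/\varepsilon)$. Under the same hypothesis, the exponent $1/2$ of $\kappa$ is optimal for kernel logistic regression. It is also necessary for Gaussian kernels, if the largest eigenvalue is left out of $\kappa$. The proof encodes a circuit of depth $T$ in a training set of quasi-polynomial size with condition number about $T^2$.
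\end{abstract}

\section{Introduction}
Kernel SVM and kernel logistic regression are trained by minimizing a quadratic form in the kernel matrix plus a separable convex function. The problem is expensive on large data sets, and much effort has gone into spreading it over many processors~\cite{cascade,psvm,pbm}. The Parallel Block Minimization (PBM) method of Hsieh, Si and Dhillon~\cite{pbm} solves the diagonal blocks of the problem simultaneously and combines the results by a line search. It converges linearly, but its iteration bound grows with the condition number $\kappa$. Its authors reduce the number of iterations in practice by choosing a better partition.

How far can such improvements go? Accelerated methods need about $\sqrt\kappa\log(1/\varepsilon)$ consecutive steps, which is optimal for algorithms that only query gradients~\cite{nesterov}. A solver that clusters the data or factors parts of the kernel matrix is outside that model. The difference matters. The gradient lower bound is proved on unconstrained quadratics, yet these can be minimized in polylogarithmic parallel time whatever their condition number~\cite{csanky}. One might therefore hope that a good enough partition or preconditioner does the same for SVM.

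We show that any polynomial improvement over the accelerated bound would parallelize every computation. In the following summary, algorithms may use quasi-polynomially many processors, and polylogarithmic factors are suppressed.
\begin{enumerate}
\item We encode any circuit with $s$ gates and depth $T$ in an SVM with $2^{O(\log^3 s)}$ samples. For any $\sigma$ between $2$ and $T$, the condition number can be made at most $4\sigma^2$, and about $T/\sigma$ bits of accuracy reveal the output of the circuit (Theorem~\ref{thm:red}).
\item We deduce that time $(\sqrt\kappa\log(1/\varepsilon))^{1-\delta}$ is possible for some $\delta>0$ exactly when all circuits can be evaluated in time $T^\eta$ for every $\eta>0$ (Theorem~\ref{thm:main}). The hypothesis behind the lower bound is thus necessary as well as sufficient. It holds if some problem in $\mathsf P$ cannot be solved in space $n^{\eta}$ for some $\eta>0$.
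\item Under this hypothesis the exponent $1/2$ of $\kappa$ is optimal for a class of losses that includes the logistic loss. The lower bound extends to Gaussian kernels when $\kappa$ is computed without the largest eigenvalue (Theorem~\ref{thm:loss}).
\end{enumerate}
These are worst-case statements at inverse polynomial relative accuracy or finer. They concern parallel time, including local computation, so they do not bound the communication rounds of workers whose local work is free. They also do not exclude running times with polynomial factors in the number of samples, such as those of interior point methods.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} fixes the model. Section~\ref{sec:red} constructs the training set, Section~\ref{sec:analysis} derives the theorems, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}
{\bf Parallel solvers.}
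Cascade SVM~\cite{cascade}, PSVM~\cite{psvm} and PBM~\cite{pbm} distribute kernel SVM training. Long and Servedio~\cite{ls} learn halfspaces in parallel time roughly inverse to the margin, and prove a lower bound for black-box boosting. See~\cite{kos} for recent parallel algorithms for binary classification. The margin is a different parameter from the one studied here.

{\bf Oracle lower bounds.}
Lower bounds for batches of oracle queries begin with Nemirovski~\cite{nem} and were extended in~\cite{wood,dg}. Arjevani and Shamir~\cite{as} bound the rounds of a class of distributed methods. These results are unconditional, but they restrict how the algorithm accesses or uses the objective.

{\bf Hardness of explicit convex problems.}
Linear programming is $\mathsf P$-complete~\cite{dlr}. Gate-by-gate reductions can amplify errors exponentially in the depth of the circuit, so they do not give a polynomial lower bound in a condition number. Kalai, Raz and Regev~\cite{krr} use no-signaling proofs to show that approximating a linear program over a fixed polyhedron is $\mathsf P$-hard under polylogarithmic-space reductions. The refereed games of Feige and Kilian~\cite{fk} are a related robust encoding of computation. Neither work identifies an exponent of $\kappa$. Backurs, Indyk and Schmidt~\cite{bis} prove conditional quadratic lower bounds on the total work of kernel SVM. Reductions that preserve parallel time up to small factors were studied by Condon~\cite{condon}.

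{\bf Borrowed techniques.}
The closest model for our argument is the proof by Harrow, Hassidim and Lloyd~\cite{hhl} that quantum linear system solvers are unlikely to run in time $\kappa^{1-\delta}$. From it we take the geometrically damped history of a computation and the idea of applying a speedup to itself (see also~\cite{lw}). Our vectors are quantum fingerprints~\cite{bcww} written out in coordinates. We arithmetize a circuit one layer at a time, as in~\cite{gkr}. Networks with orthogonal layers and absolute value or sorting activations appear in~\cite{alg}, and universality results for $1$-Lipschitz networks are given in~\cite{goujon,mfs}. The link between absolute value equations and complementarity is classical~\cite{mm}. So is the fact that a wide Gaussian kernel imitates a linear one~\cite{kl}.

{\bf What is new.}
The new result is the sharp dependence on conditioning and accuracy for explicitly given instances. It rests on two quantitative facts. Our nonexpansive simulation of a circuit loses only a polylogarithmic factor in depth. It can also be made the optimality condition of a \emph{symmetric} quadratic program whose condition number is about the square of that depth. A polynomial loss in either step would prevent the speedup from being iterated at the exponent $1/2$.

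\section{Problem Setup}\label{sec:setup}
As in~\cite{pbm}, we consider the dual problem without a bias term:
\begin{equation}\label{eq:dual}
\min_{\AL\in[0,C]^n}\ f(\AL)=\tfrac12\AL^TQ\AL+C\sum_{i=1}^n\phi(\alpha_i/C),\qquad Q_{ij}=y_iy_jK(x_i,x_j).
\end{equation}
SVM has $\phi(u)=-u$, and logistic regression has $\phi(u)=u\ln u+(1-u)\ln(1-u)$. We call a convex $\phi:[0,1]\to\R$ \emph{admissible} if it vanishes at $0$, takes a negative value, satisfies $|\phi(u)-\phi(u')|\le c_\phi|u-u'|^{1/2}$, and can be evaluated to $b$ bits in time polynomial in $b$. Both examples are admissible.

An \emph{instance} consists of a rational $Q$, rationals $C\ge1$ and $0<\mu\le\lambda$ with $\mu I\preceq Q\preceq\lambda I$, and an integer $B\ge1$. We put $\kappa=\lambda/\mu$. A \emph{solution} is a feasible $\AL$ with $f(\AL)-\min f\le\varepsilon:=2^{-B}$. The \emph{size} $N$ is the bit length of the instance plus $C+\lambda+1/\mu+B$.

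A \emph{parallel algorithm} is a deterministic PRAM with words of $\mathrm{polylog}(N)$ bits and $2^{\mathrm{polylog}(N)}$ processors, where $N$ is the size of its input. The notation $\tO$ hides factors polylogarithmic in that size. We use two standard facts~\cite{sv,borodin}.
\begin{itemize}
\item A run of $t\le 2^{\mathrm{polylog}(N)}$ steps can be \emph{unrolled} into a circuit of depth $\tO(t)$ and size $2^{\mathrm{polylog}(N)}$. The circuit is constructible in polylogarithmic space, and in parallel time $\tO(1)$.
\item Depth-first evaluation of this circuit simulates the run in space $\tO(t)$.
\end{itemize}

In the \emph{circuit value problem} we are given a circuit with $s$ gates, each a constant or a two-input NAND, and a bound $T\le s$ on its depth. We must find its output bit $o$.

\begin{definition}
\emph{Hypothesis H} states that, for some $\eta>0$, the circuit value problem cannot be solved in parallel time $\tO(T^\eta)$.
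\end{definition}

Languages in $\mathsf P$ have uniform circuits of polynomial size. So if H fails, the second fact gives $\mathsf P\subseteq\mathsf{SPACE}(n^\eta)$ for every $\eta>0$.

The following upper bound is classical. Appendix~\ref{app:upper} checks it in this model.

\begin{proposition}\label{prop:upper}
SVM instances can be solved in parallel time $\tO(\sqrt\kappa\,B)$. For every admissible $\phi$, instances with $B=1$ can be solved in parallel time $\tO(\sqrt\kappa)$. Polynomially many processors suffice.
\end{proposition}

\section{Proposed Reduction}\label{sec:red}
We will see that a quadratic program with condition number $\sigma^2$ can carry a signal through about $\sigma$ layers of a nonexpansive network with constant loss. If each gate value were stored in its own coordinate, fan-out could cost a constant factor in every layer. We instead store one fingerprint of all the gate values, and compute directly on it.

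\subsection{Computing on Fingerprints}
Let $m=\lceil\log_2s\rceil\ge1$, and let $L$ be a sufficiently large constant multiple of $m$. Let $\F$ be the field with $q=2^L$ elements, identified additively with $\F_2^L$.

We define a machine whose state is a function $R:\Omega\to\{0,1\}^r$ on a set of \emph{seeds} $\Omega=\F^k$. We call $R(\omega)$ the \emph{register}. It has three parts $(P,\beta,Z)$, with $P\in\F$ and $\beta\in\{0,1\}$. Initially $R\equiv0$. There are two instructions.
\begin{itemize}
\item {\sc Update}$(h)$ replaces $R(\omega)$ by $h(\omega,R(\omega))$, for a given map $h$.
\item {\sc Test}$(v)$, for $0\ne v\in\F^k$, is allowed only if the following holds on every line $\{\omega+tv:t\in\F\}$: $\beta$ is zero, $Z$ is constant, and $P$ is a polynomial in $t$ of degree at most two. It sets $\beta=1$ on the lines where that degree is at most one.
\end{itemize}

A seed consists of two \emph{keys} $A,A'$ and elements $\rho_1,\dots,\rho_{4L^2}\in\F$. A key is a sequence of $5m$ pairs $(A_{i,0},A_{i,1})$ of $L\times L$ matrices over $\F_2$. Each column of each matrix is one coordinate of the seed. Thus $k=O(L^2)$, and $r=O(L^3)$ register bits will suffice. When we say that the register holds an object, all its other bits are zero.

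\begin{lemma}\label{lem:unhash}
Suppose the register holds the $L\times4L^2$ binary matrix $Y=A_{i,0}E_0+A_{i,1}E_1$. Suppose $E_0,E_1$ are functions of the seed that do not depend on $A_{i,0}$, $A_{i,1}$ or $\rho$. Then a fixed sequence of $O(L^3)$ instructions leaves $(E_0,E_1)$ in the register.
\end{lemma}
\begin{proof}
Stack $E_0$ on $E_1$ to form $E$, and let $a_1,\dots,a_{2L}\in\F$ be the columns of $[A_{i,0}\ A_{i,1}]$. Column $j$ of $Y$ is the field element $Y_j=\sum_lE_{lj}a_l$. One update sets
\[
P=\sum_j\rho_jY_j=\sum_{l,j}E_{lj}\,a_l\rho_j
\]
and clears the rest of the register.

For each pair $(l,j)$ in turn, test the direction that adds $t$ to both $a_l$ and $\rho_j$. Along such a line $E$ is constant, so $P$ has degree at most two and its coefficient of $t^2$ is $E_{lj}$. The test therefore sets $\beta=1-E_{lj}$. An update records $E_{lj}$ in $Z$ and clears $\beta$. Since $Z$ only holds entries of $E$, it is constant along all later test lines. A last update clears $P$.
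\end{proof}

For an array $W:\{0,1\}^j\to\F_2$ and a sequence $M$ of pairs of square matrices over $\F_2$, write
\[
W[M]=\sum_{x\in\{0,1\}^j}W(x)\,M_{1,x_1}M_{2,x_2}\cdots M_{j,x_j}.
\]
The function $\omega\mapsto W[A]$ is the \emph{fingerprint} of $W$ under the key $A$. Arrays never depend on the seed.

\begin{lemma}\label{lem:transfer}
Let $j\le5m$, and let $M',M''$ be sequences of pairs of $L\times L$ matrices that are given functions of $A'$. There is a sequence of $O(mL^3)$ instructions, independent of $W$, that turns the register $W[A]$ into $(W[M'],W[M''])$. The same holds with the two keys exchanged.
\end{lemma}
\begin{proof}
Let $M_{i,b}=\mathrm{diag}(M'_{i,b},M''_{i,b})$. It suffices to compute $W[M]$. For $0\le i\le j$ define the $L\times4L^2$ matrix
\[
Y^{(i)}=\sum_xW(x)\,\bigl(A_{i+1,x_{i+1}}\cdots A_{j,x_j}e_1\bigr)\,\mathrm{vec}\bigl(M_{1,x_1}\cdots M_{i,x_i}\bigr)^T .
\]
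One update produces $Y^{(0)}=W[A]e_1\mathrm{vec}(I)^T$. For $i\ge1$ we have $Y^{(i-1)}=A_{i,0}E_0+A_{i,1}E_1$, where
\[
E_b=\sum_{x:\,x_i=b}W(x)\,\bigl(A_{i+1,x_{i+1}}\cdots A_{j,x_j}e_1\bigr)\,\mathrm{vec}\bigl(M_{1,x_1}\cdots M_{i-1,x_{i-1}}\bigr)^T .
\]
These matrices depend only on $A'$ and on the pairs of $A$ after the $i$th, so Lemma~\ref{lem:unhash} recovers them. Read each row of $E_b$ as a $2L\times2L$ matrix, multiply it on the right by $M_{i,b}$, and sum over $b$. This is one update, and it gives $Y^{(i)}$. Finally, $Y^{(j)}=e_1\mathrm{vec}(W[M])^T$.
\end{proof}

\begin{lemma}\label{lem:program}
Given the circuit, one can write down in parallel time $\tO(1)$ a legal program of $D=O(T\log^5s)$ instructions that ends in the constant state $R\equiv(o,0,\dots,0)$.
\end{lemma}
\begin{proof}
Name the gates by $m$-bit strings, treating unused names as constants. Let $u_0(g)$ be the value of $g$ if $g$ is a constant, and $1$ if it is a NAND gate. Let $J(x,y,g)=1$ if $g$ is a NAND gate with ordered inputs $x,y$, and $0$ otherwise. Over $\F_2$ define
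\[
u_{t+1}(g)=u_0(g)+\sum_{x,y}u_t(x)u_t(y)J(x,y,g).
\]
By induction, $u_t$ is correct on all gates of depth at most $t$. One update loads $u_0[A]$. We now pass from a fingerprint of $u_t$, say under $A$, to one of $u_{t+1}$.

By Lemma~\ref{lem:transfer}, evaluate $u_t$ on pairs $1,\dots,m$ of $A'$ and on pairs $m+1,\dots,2m$ of $A'$. Multiply the two results, and multiply on the right by the known array $J$ evaluated on pairs $2m+1,\dots,5m$. This gives $W[A']$ for
\[
W(x,y,x',y',g)=u_t(x)u_t(y)J(x',y',g).
\]

It remains to impose $x=x'$ and $y=y'$ and to sum over these variables. We do this one bit at a time. Fix two positions of the current array $W$, and let $W^\circ$ be obtained by setting these two bits equal and summing over their common value. For $b\in\{0,1\}$ define a sequence $M^{(b)}$ as follows. At the two positions, its matrix with index $b$ is $I$ and its other matrix is $0$. At the remaining positions it lists the pairs of the key not currently in use, in order. Then $W[M^{(0)}]+W[M^{(1)}]$ is the fingerprint of $W^\circ$ under that key, and Lemma~\ref{lem:transfer} computes it.

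After $2m$ such steps we add the fingerprint of the known array $u_0$ and obtain that of $u_{t+1}$. The cost is $O(m^2L^3)$ instructions for each $t$.

To read the output gate $g$, apply Lemma~\ref{lem:transfer} to $u_T$, with $M'_{i,b}=I$ if $b=g_i$ and $M'_{i,b}=0$ otherwise. The result is $oI$, and one update finishes. No instruction depends on $u_1,\dots,u_T$. Each update map uses arithmetic on $\mathrm{polylog}(s)$ bits and sums of $\mathrm{poly}(s)$ known terms. All its $2^{O(L^3)}$ values can thus be tabulated in parallel time $\tO(1)$.
\end{proof}

\subsection{Executing the Instructions by Folds}
For a vector $\tau$ with entries in $[0,1]$, define the \emph{fold} $\psi_\tau(v)=\tau-|v-\tau|$, with absolute values taken coordinatewise. It keeps a coordinate $v_i\le\tau_i$, and sends a larger one to $2\tau_i-v_i$. A fold is $1$-Lipschitz in the Euclidean norm and fixes $0$.

\begin{lemma}\label{lem:net}
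In dimension $N_0=2^{O(\log^3s)}$ there are an explicit unit vector $v_0$, orthogonal matrices $U_t$, thresholds $\tau_t$, and distinct indices $j_0,j_1$ such that the sequence
\begin{equation}\label{eq:net}
v_t=U_t\,\psi_{\tau_t}(v_{t-1}),\qquad t=1,\dots,D,
\end{equation}
satisfies $\|v_t\|\le1$ and $\|v_D-e_{j_o}\|\le0.1$.
\end{lemma}
\begin{proof}
Index the coordinates by $\Omega\times\{0,1\}^r\times\{0,1\}^r$, where the last factor is scratch space. Represent a state by the unit vector
\[
\Gamma(R)=|\Omega|^{-1/2}\sum_\omega e_{\omega,R(\omega),0}.
\]
For an instruction taking $R$ to $R'$, we give a map $v\mapsto U'\psi_\tau(Uv)$, with $U,U'$ orthogonal, that sends $\Gamma(R)$ to within $9/\sqrt q$ of $\Gamma(R')$. The map depends only on the instruction.

\emph{Updates.} Permute the coordinates by $(\omega,x,y)\mapsto(\omega,y\oplus h(\omega,x),x)$. Then apply the orthogonal Walsh--Hadamard matrix $\mathcal H$ to the scratch factor. The result is $|\Omega|^{-1/2}\sum_\omega e_{\omega,R'(\omega)}\otimes\mathcal He_{R(\omega)}$. Since $|\mathcal He_x|=\mathcal He_0$ for every $x$, applying $\psi_0=-|\cdot|$ and then $-\mathcal H$ gives exactly $\Gamma(R')$.

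\emph{An orthonormal basis close to the affine functions.} For $P:\F\to\F$ let $\pi_P\in\R^{\F\times\F}$ be the unit vector $\pi_P(t,y)=q^{-1/2}\,1[y=P(t)]$. Write $\pi_{ab}$ when $P(t)=a+bt$. Let $\chi_b$, $b\in\F$, be the $\pm1$-valued characters of $\F_2^L$, and put
\[
w_{ab}(t,y)=\bigl(\pi_{ab}(t,y)-q^{-3/2}\bigr)+q^{-3/2}\chi_b(t).
\]
The first summand has zero sum over $y$ for each $t$, so it is orthogonal to every second summand. Two first summands have inner product $\langle\pi_{ab},\pi_{a'b'}\rangle-1/q$. This equals $1-1/q$ for equal lines, $-1/q$ for distinct parallel lines, and $0$ if $b\ne b'$. Two second summands have inner product $1[b=b']/q$. Hence the $q^2$ vectors $w_{ab}$ form an orthonormal basis. Also $\|w_{ab}-\pi_{ab}\|\le2/\sqrt q$.

\emph{Tests.} Choose a base point on each line in the test direction. For each line and each value of $Z$, the coordinates $(t,P,\beta)$ with zero scratch form a block $\R^{\F\times\F}\otimes\R^2$. On each line, $\Gamma(R)$ is nonzero in exactly one block, where it equals $\nu\,\pi_P\otimes e_0$ with $\nu=\sqrt{q/|\Omega|}$.

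In every block, change to the basis $w_{ab}\otimes e_\pm$, where $e_\pm=(e_0\pm e_1)/\sqrt2$. Fold the coordinates $w_{ab}\otimes e_-$ at $\tau=3\nu/\sqrt{2q}$, and change back. All other coordinates get threshold $1$, which has no effect on the unit ball. Zero blocks stay zero. For a nonzero block there are two cases.
\begin{itemize}
\item If $P$ has degree two, it agrees with each affine function in at most two points. So $\langle\pi_P,w_{ab}\rangle\le2/q+2/\sqrt q\le3/\sqrt q$. No coordinate exceeds its threshold, and the block is unchanged, as required.
\item Suppose $P(t)=a+bt$. Since $q\ge9$, the map sends $\nu w_{ab}\otimes e_0$ to $\nu w_{ab}\otimes e_1+2\tau\,w_{ab}\otimes e_-$. It is $1$-Lipschitz, so the image of $\nu\pi_{ab}\otimes e_0$ is within $4\nu/\sqrt q+2\tau\le9\nu/\sqrt q$ of $\nu\pi_{ab}\otimes e_1$.
\end{itemize}
There are $\nu^{-2}$ lines and their errors are orthogonal. The total error is therefore at most $9/\sqrt q$.

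\emph{Composition.} All the maps are $1$-Lipschitz, so the errors add up to at most $9D/\sqrt q$. This is at most $0.1$ when $L/m$ is a large enough constant. A final Walsh--Hadamard transform on $\Omega$ takes the two possible final states to standard basis vectors $e_{j_0},e_{j_1}$. Merging adjacent orthogonal maps, and absorbing the first into $v_0$, gives~\eqref{eq:net}. Every map fixes $0$, so $\|v_t\|\le1$.
\end{proof}

\subsection{From Folds to a Quadratic Program}
The recursion~\eqref{eq:net} runs in one direction, while the Hessian of a quadratic program is symmetric. We keep two copies of the signal with opposite signs, so that the backward terms cancel.

\begin{lemma}\label{lem:qp}
Let $\sigma\ge2$, $\theta=\frac{\sigma-1}{\sigma+1}$ and $d=2(D+1)N_0$. There are an explicit symmetric $G\in\R^{d\times d}$ with eigenvalues in $\{1/\sigma,1,\sigma\}$, a vector $\bc$ with $\|\bc\|\le\sigma d$, and indices $i_0,i_1$ with the following property. The minimizer $\bp^*$ of
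\[
f_0(\bp)=\tfrac12\bp^TG\bp-\bc^T\bp\quad\text{over }\bp\ge0
\]
satisfies $\|\bp^*\|\le d$ and $p^*_{i_o}-p^*_{i_{1-o}}\ge0.8\,\theta^D$.
\end{lemma}
\begin{proof}
Put $\tau_{D+1}=0$ and $z_t=\theta^t(v_t-\tau_{t+1})$ for $0\le t\le D$. By~\eqref{eq:net},
\[
z_0=b_0,\qquad z_t=b_t-\theta U_t|z_{t-1}|,
\]
where $b_0=v_0-\tau_1$ and $b_t=\theta^t(U_t\tau_t-\tau_{t+1})$ are known. Stacked, this reads $z=b+\theta V|z|$, where $V$ has the blocks $-U_t$ just below its diagonal and zeros elsewhere. Define the symmetric matrix
\[
S=\frac12\begin{pmatrix}V+V^T&V-V^T\\V^T-V&-V-V^T\end{pmatrix}.
\]
It satisfies $S(x,x)=(Vx,-Vx)$ and $S(x,-x)=(V^Tx,V^Tx)$. Both $V^TV$ and $VV^T$ are orthogonal projections, so the eigenvalues of $S$ lie in $\{-1,0,1\}$. With $\zeta=(z,-z)$ and $\hat b=(b,-b)$ we have
\begin{equation}\label{eq:ave}
\zeta=\hat b+\theta S|\zeta|.
\end{equation}

Let $G=(I+\theta S)^{-1}(I-\theta S)$ and $\bc=(I+\theta S)^{-1}\hat b$. The eigenvalues of $G$ are as stated. Write $\zeta=\zeta_+-\zeta_-$ and $|\zeta|=\zeta_++\zeta_-$ in terms of positive and negative parts. Then~\eqref{eq:ave} becomes
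\[
G\zeta_+-\bc=\zeta_- .
\]
Together with $\zeta_\pm\ge0$ and $\zeta_+^T\zeta_-=0$, this is the optimality condition for $f_0$. Hence $\bp^*=\zeta_+$.

Let $i_0,i_1$ be the coordinates $j_0,j_1$ of the block $z_D=\theta^Dv_D$ of $\zeta$. Lemma~\ref{lem:net} gives $p^*_{i_o}\ge0.9\theta^D$ and $p^*_{i_{1-o}}\le0.1\theta^D$. Finally, every $z_t$ and $b_t$ has norm at most $2\sqrt{N_0}$. So $\|\zeta\|$ and $\|\hat b\|$ are at most $2\sqrt d\le d$, while $\|(I+\theta S)^{-1}\|\le\sigma$.
\end{proof}

\subsection{Forming the Training Set}
The linear term of an SVM is $-\one^T\AL$. We turn it into $-\bc^T\bp$ by adding many weakly coupled samples. Put $\Theta=\sigma d$, $n'=400\Theta^3$ and $n=d+n'$, and define
\begin{equation}\label{eq:xi}
\Xi=\begin{pmatrix}G^{1/2}&0\\ \frac1{n'}\one(\one-\bc)^T&I_{n'}\end{pmatrix}.
\end{equation}
The lower left block has norm at most $2\Theta/\sqrt{n'}\le0.1\sigma^{-1/2}$. Hence the singular values of $\Xi$ lie in $[0.9\sigma^{-1/2},1.1\sigma^{1/2}]$. For $\BL=(\bp,\ba)$, completing the square gives
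\begin{equation}\label{eq:square}
\tfrac12\|\Xi\BL\|^2-\one^T\BL=f_0(\bp)+\tfrac12\Bigl\|\ba-\Bigl(1-\tfrac{(\one-\bc)^T\bp}{n'}\Bigr)\one\Bigr\|^2-\tfrac{n'}2 .
\end{equation}
Since $|(\one-\bc)^T\bp^*|\le2\Theta^2\le n'$, the square vanishes at $(\bp^*,\ba^*)$ for some $\ba^*\in[0,2]^{n'}$. Thus $\BL^*=(\bp^*,\ba^*)$ minimizes~\eqref{eq:square} over $[0,d]^n$.

{\bf Summary: size and cost.}
For integers $2\le\sigma\le8D$ we have $n=2^{O(\log^3s)}$. Each $U_t$ is a product of a bounded number of explicit matrices. Because $S^3=S$, both $G^{1/2}$ and $(I+\theta S)^{-1}$ are quadratic polynomials in $S$. Arithmetic, powers and square roots of long numbers take polylogarithmic parallel time. So $\Xi$ can be computed to $\mathrm{poly}(s)$ bits in parallel time $\tO(1)$. The construction never runs the recursion~\eqref{eq:net}.

\section{Complexity Analysis}\label{sec:analysis}
We first state what the construction achieves. This theorem is unconditional.

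\begin{theorem}\label{thm:red}
For a circuit with $s$ gates and depth at most $T$, there is an integer $X=O(T\log^5s)$ with the following property. For every integer $2\le\sigma\le X$, one can construct in parallel time $\tO(1)$ two indices $i_0,i_1$ and an SVM instance with a linear kernel and
\[
\kappa=4\sigma^2,\qquad B=\lceil X/\sigma\rceil,\qquad N=2^{O(\log^3s)},
\]
such that every solution satisfies $\alpha_{i_o}>\alpha_{i_{1-o}}$, where $o$ is the output of the circuit.
\end{theorem}
\begin{proof}
Take $X=8D$. Since $\theta^\sigma\ge1/9$ for $\sigma\ge2$, we have $\theta^{2D}\ge2^{-B}$.

Round the entries of $\Xi$ to obtain $\tilde\Xi$, and put $\tilde Q=\tilde\Xi^T\tilde\Xi$. Let $\tilde\BL$ minimize $\tilde f(\BL)=\frac12\BL^T\tilde Q\BL-\one^T\BL$ over $[0,d]^n$. With $O(\log n)$ bits or more, the spectrum of $\tilde Q$ lies in $[1/(2\sigma),2\sigma]$. Adding the variational inequalities for $\tilde\BL$ and $\BL^*$ gives
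\[
\|\tilde\BL-\BL^*\|\le2\sigma\,\|(\tilde Q-\Xi^T\Xi)\BL^*\|.
\]
With $O(B+\log n)$ bits, the right side is at most $0.1\theta^D$.

Choose any labels $y_i$. Let $x_i$ be $y_i/(10\sigma)$ times column $i$ of $\tilde\Xi$, and let $C=100\sigma^2d$. Then $Q=\tilde Q/(100\sigma^2)$, so we may take $\kappa=4\sigma^2$. Substituting $\AL=100\sigma^2\BL$ gives $f(\AL)=100\sigma^2\tilde f(\BL)$. By strong convexity, a solution satisfies
\[
\|\BL-\tilde\BL\|^2\le4\sigma\cdot\frac{2^{-B}}{100\sigma^2}\le0.02\,\theta^{2D}.
\]
Hence $\|\BL-\BL^*\|\le0.25\theta^D$, and Lemma~\ref{lem:qp} gives $\beta_{i_o}-\beta_{i_{1-o}}\ge0.3\theta^D>0$.
\end{proof}

To express the trade-off between conditioning and accuracy, we use the following families.

\begin{definition}
For rational $a\in[0,1]$, the family $\mathcal I_a$ consists of the SVM instances given together with an integer $X\ge1$ such that $\kappa\le16X^{2a}$ and $B\le\lceil X^{1-a}\rceil$.
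\end{definition}

On each family $\sqrt\kappa B=O(X)$, so Proposition~\ref{prop:upper} gives parallel time $\tO(X)$. The main theorem says that, under H, this exponent cannot be lowered on any of them.

\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item[(i)] Hypothesis H is false.
\item[(ii)] For some $\delta\in(0,1)$, all SVM instances can be solved in parallel time $\tO((\sqrt\kappa\,B)^{1-\delta})$.
\item[(iii)] For some rational $a\in[0,1]$ and some $\delta\in(0,1)$, the family $\mathcal I_a$ can be solved in parallel time $\tO(X^{1-\delta})$.
\end{enumerate}
Each of them implies $\mathsf P\subseteq\mathsf{SPACE}(n^\eta)$ for every $\eta>0$.
\end{theorem}
\begin{proof}
Assume (i). Unroll the algorithm of Proposition~\ref{prop:upper} into a circuit of depth $\tO(\sqrt\kappa B)$. Evaluate all its output bits simultaneously, using $\eta=1/2$. This gives (ii), and (ii) clearly implies (iii).

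Assume (iii). Given a circuit, apply Theorem~\ref{thm:red} with $\sigma=\max(2,\lceil X^a\rceil)$. Since $X^a\le\sigma\le2X^a$, the instance belongs to $\mathcal I_a$. Solve it and compare two coordinates. Because $\log N=O(\log^3s)$, this is an algorithm $\mathcal A_1$ for the circuit value problem with parallel time $\tO(T^{1-\delta})$.

Now suppose that $\mathcal A_j$ solves the circuit value problem in parallel time $\tO(T^{(1-\delta)^j})$. Given a circuit, unroll the run of $\mathcal A_j$ on it. The result is a new circuit with the same output, of depth $\tO(T^{(1-\delta)^j})$ and size $s'=2^{\mathrm{polylog}(s)}$. Evaluate it with $\mathcal A_1$. Since $\mathrm{polylog}(s')=\mathrm{polylog}(s)$, this is a parallel algorithm $\mathcal A_{j+1}$ with time $\tO(T^{(1-\delta)^{j+1}})$. For each $\eta>0$, a fixed number of these steps brings the exponent below $\eta$. This proves (i). The consequence for space was noted in Section~\ref{sec:setup}.
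\end{proof}

\begin{corollary}\label{cor:rate}
Assume H, let $u,v\ge0$, and consider algorithms that work on all SVM instances.
\begin{enumerate}
\item Parallel time $\tO(\kappa^uB^v)$ requires $u\ge1/2$ and $v\ge1$. Parallel time $\tO(\sqrt\kappa+B)$ is impossible.
\item Suppose each iteration of a method takes parallel time $\tO(\kappa^u)$ and multiplies the objective gap by at most $1-1/\tO(\kappa^v)$. Then $u+v\ge1/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first part, apply Theorem~\ref{thm:main} with $a=1$, $a=0$ and $a=1/2$. For the second, the initial gap is at most $\mathrm{poly}(N)$. The method therefore solves instances with $B=1$ in parallel time $\tO(\kappa^{u+v})$, and the case $a=1$ applies.
\end{proof}

The second part covers block minimization with any partition, subproblem solver and line search, as long as their parallel time is counted. Our last theorem treats other losses and the Gaussian kernel. It is proved in Appendix~\ref{app:loss}.

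\begin{theorem}\label{thm:loss}
Assume H, let $\phi$ be admissible, and let $0<\delta<1/2$.
\begin{enumerate}
\item No parallel algorithm solves all instances of~\eqref{eq:dual} with $B=1$ in time $\tO(\kappa^{1/2-\delta})$.
\item The same holds for instances given by labeled points and a kernel $K(x,x')=e^{-\gamma\|x-x'\|^2}$, with $\gamma$ part of the input, if $\lambda$ is only required to bound the second largest eigenvalue of $Q$.
\end{enumerate}
\end{theorem}

\section{Conclusion}\label{sec:conc}
Among bounds that are polylogarithmic in the size of the instance, the parallel time $\sqrt\kappa\log(1/\varepsilon)$ for SVM training can be improved by a polynomial factor only if all circuits can be parallelized. Two questions remain open here. Our instances have quasi-polynomial size, so we do not obtain $\mathsf P$-completeness under logarithmic-space reductions. For Gaussian kernels, we do not obtain the bound in terms of the full condition number.

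\appendix
\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
We use Peaceman--Rachford splitting~\cite{lm,gb}. Let $g(a)=C\phi(a/C)$ on $[0,C]$ and $g=+\infty$ elsewhere. Choose a rational $\varrho\in[\sqrt{\mu\lambda},2\sqrt{\mu\lambda}]$, and let $\Pi$ be the proximal map of $g/\varrho$, applied to each coordinate. Starting from $z=0$, iterate
\[
z\leftarrow(\varrho I+Q)^{-1}(\varrho I-Q)\,(2\Pi(z)-z).
\]
The matrix is computed once, in parallel time $\tO(1)$~\cite{csanky}. Its norm is at most $1-1/(2\sqrt\kappa)$, and $2\Pi-I$ is nonexpansive, so the iteration is a contraction.

If $\AL^*$ is optimal, then $z^*=\AL^*-Q\AL^*/\varrho$ satisfies $\Pi(z^*)=\AL^*$. It is therefore the fixed point, and $\|z^*\|\le\mathrm{poly}(N)$. Errors made in individual iterations accumulate by a factor of at most $2\sqrt\kappa$. So $O(\sqrt\kappa(B+\log N))$ iterations with $O(B+\log N)$-bit numbers give a feasible point within distance $4^{-B}N^{-c}$ of $\AL^*$, for any fixed $c$. On the box, $f$ is H\"older continuous with exponent $1/2$ and constant $\mathrm{poly}(N)$. For large $c$ the point is thus a solution.

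Each iteration takes parallel time $\tO(1)$. For SVM, $\Pi$ is a shift followed by clipping. For admissible $\phi$ and $B=1$, only $O(\log N)$ bits of $\Pi$ are needed. They are found by minimizing a strongly convex scalar function over a grid of $\mathrm{poly}(N)$ points in parallel. \qed

\section{Proof of Theorem~\ref{thm:loss}}\label{app:loss}
In each case we construct, in parallel time $\tO(1)$, an instance of quasi-polynomial size with $B=1$ and $\kappa=O(D^2)$ whose solutions reveal $o$. An algorithm with time $\tO(\kappa^{1/2-\delta})$ would then evaluate circuits in time $\tO(T^{1-2\delta})$. This contradicts H by the iteration in the proof of Theorem~\ref{thm:main}. Constants may depend on $\phi$, and we may assume that $s$ is large.

\subsection{Admissible Losses}
Apply Lemma~\ref{lem:qp} with $\sigma=8D$. Then $\theta^D\ge2^{-1/2}$, so $p^*_{i_o}-p^*_{i_{1-o}}>1/2$. Put
\[
\Theta=\sigma d,\qquad C=\Theta^{18},\qquad n'=\Theta^{58},\qquad g(a)=C\phi(a/C).
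\]
Let $a_0$ minimize $\frac12a^2+g(a)$ on $[0,C]$, and let $m_0\le0$ be the minimum. From $\frac12a_0^2\le|g(a_0)|\le c_\phi\sqrt{Ca_0}$ we get $a_0=O(C^{1/3})$. Since $\phi$ is continuous and convex, vanishes at $0$ and takes a negative value, its slope is below a negative constant on some interval $[0,u_1]$. Hence $a_0=\Omega(1)$. The number $\Lambda=\Theta^{10}a_0$ is therefore between $\Omega(\Theta^{10})$ and $O(\Theta^{16})$, and $\|\Lambda\bp^*\|\le C$.

Define $\Xi$ as in~\eqref{eq:xi}, with this $n'$ and with lower left block $-\Theta^{-48}\one\bc^T$. That block has norm at most $\Theta^{-18}$. Write $\boldsymbol u=\Theta^{-48}(\bc^T\bp)\one$, so that $a_0\one^T\boldsymbol u=\Lambda\bc^T\bp$. For $Q=\Xi^T\Xi$ the objective is
\[
f(\bp,\ba)=\tfrac12\bp^TG\bp+\sum_ig(p_i)+\tfrac12\|\ba-\boldsymbol u\|^2+\sum_jg(a_j).
\]
Strong convexity gives $\frac12a_j^2+g(a_j)\ge m_0+\frac12(a_j-a_0)^2$. The last two terms of $f$ thus add up to at least
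\[
n'm_0-\Lambda\bc^T\bp+\tfrac12\|\ba-a_0\one-\boldsymbol u\|^2,
\]
with equality at $\ba=a_0\one$. Also $|g|\le c_\phi C$, and $\|\boldsymbol u\|\le1$ when $\bp=\Lambda\bp^*$. Therefore
\begin{align*}
f(\bp,\ba)&\ge n'm_0+\Lambda^2f_0(\bp/\Lambda)-c_\phi dC,\\
f(\Lambda\bp^*,a_0\one)&\le n'm_0+\Lambda^2f_0(\bp^*)+c_\phi dC+\tfrac12 .
\end{align*}
Round $\Xi$ to $O(\log\Theta)$ bits, so that $f$ changes by at most $1$ on the box and the spectrum of $Q$ lies in $[\mu,\lambda]=[1/(2\sigma),2\sigma]$. A solution $(\bp,\ba)$ of the rounded instance has $\Lambda^2(f_0(\bp/\Lambda)-f_0(\bp^*))\le2c_\phi dC+3$. Hence
\[
\|\bp/\Lambda-\bp^*\|^2\le\frac{2\sigma(2c_\phi dC+3)}{\Lambda^2}=O(1/\Theta),
\]
and so $p_{i_o}>p_{i_{1-o}}$.

\subsection{The Gaussian Kernel}
Let $\xi_1,\dots,\xi_n$ be the columns of the rounded matrix just constructed. Let $Q$ and $f$ now denote their Gram matrix and objective. Take the points $(\xi_i,0)$ with label $+1$ and $(0,\xi_i)$ with label $-1$. Use the cost parameter $C/(2\gamma)$, where $\gamma=n^{-c}$ for a large constant $c$.

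The new objective is convex and invariant under exchanging the two halves of $\AL$. Averaging the halves of a solution therefore gives a solution of the form $(\BL,\BL)/(2\gamma)$ with $\BL\in[0,C]^n$. At such a point the objective equals
\[
\frac1\gamma\Bigl(\tfrac12\BL^TQ'\BL+C\sum_i\phi(\beta_i/C)\Bigr),\qquad
Q'_{ij}=e^{-\gamma(Q_{ii}+Q_{jj})}\,\frac{e^{2\gamma Q_{ij}}-1}{2\gamma}.
\]
We have $|Q'_{ij}-Q_{ij}|=O(\gamma\sigma^2)$. For large $c$, the expression in parentheses is within $1/8$ of $f(\BL)$ on the box. Thus $f(\BL)-\min f\le1/4+\gamma/2\le1/2$, and $\BL$ reveals $o$.

It remains to bound the spectrum. Let $\Delta=\mathrm{diag}(e^{-\gamma\|x_i\|^2})$ for the $2n$ new points $x_i$. Expanding the exponential, their kernel matrix is
\[
\Delta\one\one^T\Delta+2\gamma\,\Delta\,\mathrm{diag}(Q,Q)\,\Delta+E,\qquad\|E\|=O(\gamma^2\sigma^2n).
\]
For large $c$, the sum of the last two terms has spectrum in $[\gamma\mu,3\gamma\lambda]$. The first term is positive semidefinite of rank one. By interlacing, every eigenvalue of the kernel matrix other than the largest lies in this interval. The labels do not change the spectrum, and the endpoints have ratio $12\sigma^2=O(D^2)$. \qed

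\end{document}
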